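# Minimax detection boundary for Gaussian graphical models with ultra-high-dimensional nuisance at critical sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of sparse and weak edges among the $q$ pairs of a sub-block of a $p$-dimensional precision matrix, from $n$ Gaussian observations. The matrix has eigenvalues bounded away from zero and infinity, and at most $s$ nonzero entries per row. We assume that $s,q\to\infty$, that $q$ is at most polynomial in $n$, and that $p$ grows faster than every power of $n$. At the critical sparsity $s\log p\sim a(2n\log q)^{1/2}$, the bias of debiased estimators is as large as the signal. We determine the exact minimax detection boundary in this regime, for every $a\in(0,\infty)$ and every signal sparsity level $\beta\in(1/2,1)$. It lies strictly above the Ingster–Donoho–Jin curve, and it has a closed form with three phases when $a\le1-2^{-1/2}$. The proof identifies a convex set of perturbations that nuisance variables can hide in any bounded group of nearly independent variables, and gives a polynomial-time estimator whose bias lies arbitrarily close to this set. The test built on this estimator uses the parameters of the alternative.

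**Keywords:** debiasing, detection boundary, minimax, nuisance parameter, precision matrix, sparse and weak signal

## 1 Introduction

The zeros of a Gaussian precision matrix encode conditional independence, so questions about the edges of a graphical model are questions about this matrix. When its rows are sparse, it can be estimated even if the dimension $p$ far exceeds the sample size $n$ (Meinshausen & Bühlmann, 2006; Cai et al., 2011).

Inference on individual entries uses debiased estimators (Liu, 2013; Ren et al., 2015; Janková & van de Geer, 2015). With $s$ nonzero entries per row, these retain a bias of order $s\log(p)/n$. Ren et al. (2015) proved that an error of this order is unavoidable. Cai and Guo (2017) and Xie and Huang (2026) give related results for regression. These works determine rates.

For global hypotheses, Xia et al. (2015) found the rate of the weakest detectable signal. Qiu and Guo (2024) asked for its constant. They tested whether a block of $p_1$ variables contains no edge, against $q^{1-\beta}$ edges of standardized size $\{2r\log(q)/n\}^{1/2}$, where $q=p_1(p_1-1)/2$. Their benchmark is the boundary for normal means (Ingster, 1997; Donoho & Jin, 2004),

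$$
\mathrm{DB}(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}
$$

For polynomial $p$ and $s=O(n^\nu)$ with $\nu<1/2$, they showed that this boundary is exact for all $\beta$ if $p_1=O(n^{1/2-\nu})$. Chen et al. (2023) treat the corresponding covariance problem. The upper boundary of Qiu and Guo depends on $s$, but their lower boundary does not. This leaves open how much the variables outside the block really cost.

This article answers the question at the scale where bias and signal are comparable, $s\log p\sim a(2n\log q)^{1/2}$. We assume a bounded spectrum, $s\to\infty$, $\log n=o(\log p)$, and a diverging block of at most polynomial size, which may be much larger than $n$. We obtain the exact boundary $\mathrm{DB}(\beta,a)$ for all $a>0$. For $a\le1-2^{-1/2}$ it is given by

$$
\sqrt{\mathrm{DB}(\beta,a)}=a+\begin{cases}
\sqrt{a^2+(\beta-1/2)^2/(4a^2)},&1/2<\beta\le1/2+2a^2,\\
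\sqrt{\beta-1/2},&1/2+2a^2<\beta\le3/4,\\
1-\sqrt{1-\beta},&3/4<\beta<1.
\end{cases}\tag{1.1}
$$

The nuisance has two effects. Under the alternative it cancels part of each edge, which gives the additive term $a$. Under the null it imitates weak edges, which creates the first phase.

An entrywise bound on the bias, even a sharp one, does not determine this boundary. One must know which biases can occur together, and one needs a bias that is independent of the noise. Our second contribution supplies both. We describe the possible joint biases by an explicit convex set, and construct an estimator that reduces the bias to this set. In particular, only $O(\sqrt q)$ of its $q$ entries carry an appreciable bias.

Several ideas come from earlier work. Screening small connected sets follows Jin et al. (2014), and cleaning on a fresh sample follows Wasserman and Roeder (2009). The duality between test functions and nearly indistinguishable mixtures is used by Lepski et al. (1999) and Cai and Low (2011), and for imprecise null hypotheses by Kania et al. (2025). Polyanskiy et al. (2017) analyse such dual problems by complex analysis. The decomposition of two matchings into paths and cycles is taken from Qiu and Guo (2024).

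Section 2 states the hypotheses, and Section 3 gives the boundary and the lower bound. Section 4 constructs the test. Its size and power are studied in Sections 5 and 6. Section 7 discusses the scope of the results. All proofs are in the Appendix.

## 2 Hypotheses and conditions

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, and let $\Omega=\Sigma^{-1}=(\omega_{jk})$. An unknown mean can be removed at the cost of one observation. Put $\rho_{jk}=\omega_{jk}/(\omega_{jj}\omega_{kk})^{1/2}$, which is minus the partial correlation. Partition the variables into a target set $\mathcal A_1$ of size $p_1$ and a nuisance set $\mathcal A_2$. We test

$$
H_0:\ \omega_{jk}=0\quad\text{for all distinct }j,k\in\mathcal A_1.\tag{2.1}
$$

For instance, $\mathcal A_1$ may be a panel of genes and $\mathcal A_2$ a much larger collection of measurements to be adjusted for. Throughout,

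$$
q=p_1(p_1-1)/2,\qquad t=\log q,\qquad\kappa=(2t/n)^{1/2},\qquad\lambda=\{\log(p)/n\}^{1/2}.
$$

Fix $M>1$. Let $\mathcal G$ be the class of precision matrices with eigenvalues in $[M^{-1},M]$ and at most $s$ nonzero entries per row. Let $\mathcal U_0$ consist of the members of $\mathcal G$ that satisfy (2.1). For $\beta\in(1/2,1)$ and $r>0$, let

$$
\mathcal U(\beta,r)=\{\Omega\in\mathcal G:\ |\rho_{jk}|\ge\sqrt r\,\kappa\text{ for at least }\lfloor q^{1-\beta}\rfloor\text{ pairs in }\mathcal A_1\}.
$$

The signals may be clustered, and the remaining entries of the block need not vanish.

**Condition 1** As $n\to\infty$, $\log n=o(\log p)$, and $2\le p_1\le n^C$ for a constant $C$.

**Condition 2** The sparsity satisfies $s\to\infty$ and $s\lambda\to0$.

**Condition 3** We have $q\to\infty$ and $s\lambda^2/\kappa\to a\in(0,\infty)$.

Condition 3 is the critical scaling. Together with Condition 1 it implies $s\lambda\to0$. One example is $\log p\sim n^{1/4}$, $p_1=n^{10}$ and $s\sim a(40\log n)^{1/2}n^{1/4}$.

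We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. Index sets in subscripts denote submatrices, and $\Omega_{\mathcal A_1}$ is the target block.

## 3 Minimax detection boundary

For $a>0$, define

$$
\ell_a(w)=\tfrac12\min\{0,\ w^2-1,\ (|w|-a)_+^2-\tfrac12\},\qquad
\psi_a(x)=\max_{w\in\mathbb R}\{\ell_a(w)-(w-x)^2\},
$$

and let $x_a=\max(1,a+2^{-1/2})$. The second and third terms of $\ell_a$ describe $q$ unbiased scores and $\sqrt q$ scores with bias at most $a$, in units of $\kappa$.

Let $\mathcal V_a$ be the set of continuous subharmonic functions $v$ on $\mathbb C$ such that

$$
v(x+iy)\le y^2+\psi_a(x)\ \text{ for all }x,y,\qquad v\le-\tfrac12\ \text{ on }[-a,a].\tag{3.1}
$$

Put $u_a(b)=\sup_{v\in\mathcal V_a}v(b)$.

**Proposition 1** The function $u_a(b)$ is even in $b$ and jointly continuous in $a,b>0$. It increases strictly from $-1/2$ to $0$ on $[a,x_a]$, and vanishes for $b\ge x_a$. Hence $u_a(b)=\beta-1$ has a unique solution $b_a(\beta)\in(a,x_a)$. Define

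$$
\mathrm{DB}(\beta,a)=\{a+b_a(\beta)\}^2.
$$

Then:

(i) $b_a(\beta)\ge\mathrm{DB}(\beta)^{1/2}$;

(ii) formula (1.1) holds if $a\le1-2^{-1/2}$;

(iii) $b_a(\beta)=x_a-\sqrt{1-\beta}$ for every $a>0$ if $\beta\ge7/8$.

Let $\mathcal W_\alpha$ be the set of tests with size at most $\alpha$ over $\mathcal U_0$.

**Theorem 1** Under Conditions 1–3, if $\beta\in(1/2,1)$ and $r<\mathrm{DB}(\beta,a)$, then

$$
\limsup_{n\to\infty}\ \sup_{W\in\mathcal W_\alpha}\ \inf_{\Omega\in\mathcal U(\beta,r)}\mathbb P_\Omega(W=1)\le\alpha .
$$

The alternatives in the proof have disjoint edges in the block, all of strength at least $\sqrt r\kappa$. Excluding clustered or weaker edges therefore does not lower the boundary.

The next result describes what the nuisance can hide. For a positive definite matrix $\Theta$ indexed by a finite set $J$, let

$$
\mathcal K(\Theta)=\Big\{\sum_{\emptyset\ne I\subset J}P_I:\ P_I\succeq0\text{ is supported on }I\times I,\ \ \sum_{I\ni j}\operatorname{tr}(\Theta^{-1}P_I)\le2\text{ for all }j\in J\Big\}.
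$$

Write $\mathcal K$ when $\Theta$ is the identity.

**Theorem 2** Assume Conditions 1 and 2, and fix $K$ and $\eta\in(0,1)$. Let $\Theta$ and $B$ be symmetric $p_1\times p_1$ matrices that are block diagonal with common blocks of size at most $K$. Suppose $\|\Theta-I\|\to0$ and every block of $B$ lies in $(1-\eta)\mathcal K$. Then there is a prior on

$$
\{\Omega\in\mathcal G:\ \Omega_{\mathcal A_1}=\Theta+s\lambda^2B\}
$$

under which the law of the sample is within $o(1)$, in total variation, of its law under the precision matrix $\operatorname{diag}(\Theta,I)$.

A positive semidefinite $P$ satisfies $\sum_{k\ne j}P_{jk}^2\le P_{jj}(\operatorname{tr}P-P_{jj})\le(\operatorname{tr}P)^2/4$. The triangle inequality then gives

$$
\sum_{k\ne j}B_{jk}^2\le1\qquad\text{for all }B\in\mathcal K\text{ and all }j.\tag{3.2}
$$

The $2\times2$ matrix of ones attains equality. Thus $s\log(p)/n$ is an $\ell_2$ budget shared by the entries of a row.

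## 4 A bias-corrected test

Fix a small $\gamma>0$ and integers $K,k$. Split the sample into three auxiliary folds of size $\lfloor\gamma n\rfloor$, labelled $0,1,2$, and a main fold of size $n_*$, labelled $*$. Let $\widehat\Sigma^{(i)}$ be the second-moment matrix of fold $i$.

**Step 1: pilot estimate.** Ren et al. (2015, Theorem 3) give a polynomial-time estimator with entrywise error $O(s\lambda^2+\lambda)$, with probability tending to one uniformly over $\mathcal G$, whenever $s\log p=o(n)$. Apply it to fold $0$ and symmetrize to obtain $\check\Omega$. For a constant $C_0=C_0(M,\gamma)$, with probability tending to one,

$$
\|\check\Omega-\Omega\|_{\max}\le C_0\lambda,\qquad\|\widehat\Sigma^{(0)}-\Sigma\|_{\max}\le C_0\lambda.\tag{4.1}
$$

Obtain $\widetilde\Omega$ by setting the entries of $\check\Omega$ of modulus at most $C_0\lambda$ to zero. Call two variables $l\ne l'$ adjacent if $|\widehat\Sigma^{(0)}_{ll'}|>2C_0\lambda$. Put

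$$
\Delta=\widetilde\Omega-\Omega,\qquad Q=\Delta\Sigma\Delta,\qquad D^{(i)}=\widetilde\Omega\widehat\Sigma^{(i)}\widetilde\Omega-\widetilde\Omega .
$$

Given fold $0$, the mean of $D^{(i)}$ is $\Delta+Q$ for $i\ne0$. The usual debiased estimator $\widetilde\Omega-D^{(*)}$ therefore has bias $-Q$. The next two steps estimate the detectable part of $Q$.

**Step 2: screening.** Consider all connected sets $T\subset\mathcal A_2$ with $|T|\le k$, and all $J\subset\mathcal A_1$ with $|J|\le K$. Let

$$
Z^{(i)}_{TJ}=(\widehat\Sigma^{(0)}_{TT})^{-1/2}(\widehat\Sigma^{(i)}\widetilde\Omega)_{TJ}(\widetilde\Omega_{JJ})^{-1/2},\qquad
\lambda_*=\{2\log(p)/n_*\}^{1/2},\qquad C_1=10M\gamma^{-1/2}.
$$

Flag $(T,J)$ if either of the following holds:

(a) $\|D^{(1)}_{TJ}\|_F>C_1\lambda$;

(b) $\|Z^{(*)}_{TJ}\|_F>(1+\gamma)\lambda_*$ and $\|Z^{(1)}_{TJ}\|_F>(1+2\gamma)\lambda_*$.

Let $F$ be the union of $\mathcal A_1$ and all flagged sets $T$. In (b), the main fold excludes false sets at the sharp threshold, while fold $1$ decides the borderline cases. This will make $F$ asymptotically independent of the main fold.

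**Step 3: correction.** Let $U_i$ be the set of variables within graph distance $i$ of $F$. Put $\lambda'=[\lambda\{s\lambda^2+(\log(n)/n)^{1/2}\}]^{1/2}$. For $j\in\mathcal A_1$, define

$$
\widehat\Delta^i_{lj}=D^{(2)}_{lj}\,\mathbb I\{l\in U_i,\ |D^{(2)}_{lj}|>\lambda'\}.
$$

The estimator of the block is

$$
\widehat\Omega=(\widetilde\Omega-D^{(*)})_{\mathcal A_1}+\widehat Q,\qquad
\widehat Q=k^{-2}\sum_{i=k+1}^{k+k^2}(\widehat\Delta^i)^{\mathrm T}\widehat\Sigma^{(0)}\widehat\Delta^i.\tag{4.2}
$$

For fixed $\gamma,K,k$, it is computable in time polynomial in $n$ and $p$. For a pair $e=\{j,j'\}$ in $\mathcal A_1$, define the score

$$
x_e=\widehat\omega_{jj'}/\{\kappa_*(\widetilde\omega_{jj}\widetilde\omega_{j'j'})^{1/2}\},\qquad\kappa_*=(2t/n_*)^{1/2}.
$$

**Step 4: aggregation.** Suppose $r>\mathrm{DB}(\beta,a)$. Choose $b$ and $c>0$ such that

$$
b_a(\beta)<b<\min(\sqrt r-a,\ x_a),\qquad u_a(b)>\beta-1+2c .
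$$

**Lemma 1** For every $\epsilon>0$ there are $\tau>0$ and an entire function $G$, nonnegative on $\mathbb R$ and zero at the origin, such that $g=\tau^{-1}\log|G|$ satisfies:

(i) $g(x+iy)\le y^2+\psi_a(x)+\epsilon(1+x^2+y^2)$ for all $x,y$;

(ii) $g\le-1/2+\epsilon$ on $[-a,a]$;

(iii) $g(x)\ge\beta-1+c$ for $b\le|x|\le a+3$.

For a small $\epsilon$, and with $\zeta\sim N(0,1)$, set

$$
f=G^{\lfloor(1-2\epsilon)t/\tau\rfloor},\qquad h(x)=\mathbb Ef(x+i\zeta/\sqrt{2t}),\qquad H(x)=q^{2\ell_a(x)}.
$$

The function $h$ is real. It is an unbiased estimator of $f(\mu)$ from an observation $N\{\mu,1/(2t)\}$. The test $W^*$ rejects $H_0$ if

$$
\max_e|x_e|>a+2,\qquad\text{or}\quad\sum_eH(x_e)>q^{c/2},\qquad\text{or}\quad\sum_eh(x_e)>q^{c/2}.\tag{4.3}
$$

The second statistic is a weighted count of large scores. The third is designed to have a small mean under every bias that the null permits.

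## 5 Asymptotics under the null hypothesis

We begin with an expansion that holds throughout $\mathcal G$.

**Theorem 3** Assume Conditions 1 and 2, and fix $K$ and $\eta>0$. There are $\gamma\le\eta$ and $k$, depending only on $(K,\eta,M)$, and a matrix $B$, depending only on $\Omega$ and the auxiliary folds, with the following property. With probability tending to one, uniformly over $\mathcal G$,

$$
\widehat\Omega=\Omega_{\mathcal A_1}-s\lambda^2B-\{\widetilde\Omega(\widehat\Sigma^{(*)}-\Sigma)\widetilde\Omega\}_{\mathcal A_1},\tag{5.1}
$$

and $B_{JJ}$ is within Frobenius distance $\eta$ of $\mathcal K(\Omega_{JJ})$ for all $J\subset\mathcal A_1$ with $|J|\le K$.

For blocks close to the identity, Theorems 2 and 3 are converses. Every perturbation in $(1-\eta)\mathcal K$ can be hidden, and the bias of (4.2) comes within $\eta$ of $\mathcal K$. The set does not depend on $M$ or on the correlations among the nuisance variables.

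**Theorem 4** Assume Conditions 1–3, $\beta\in(1/2,1)$ and $r>\mathrm{DB}(\beta,a)$. The tuning constants can be chosen, depending only on $(a,\beta,r,M)$, so that

$$
\sup_{\Omega\in\mathcal U_0}\mathbb P_\Omega(W^*=1)\to0.
$$

## 6 Power analysis

**Theorem 5** Under the conditions of Theorem 4, and with the tuning constants chosen in its proof,

$$
\inf_{\Omega\in\mathcal U(\beta,r)}\mathbb P_\Omega(W^*=1)\to1.
$$

Theorems 1, 4 and 5 show that, under Conditions 1–3, $\mathrm{DB}(\beta,a)$ is the minimax detection boundary for every $a>0$ and every $\beta\in(1/2,1)$. The boundary is the same for all polynomial growth rates of $p_1$.

By Proposition 1, $\mathrm{DB}(\beta,a)>\mathrm{DB}(\beta)$ for all $a>0$, and $\mathrm{DB}(\beta,a)\to\mathrm{DB}(\beta)$ as $a\to0$. So $s\asymp(n\log q)^{1/2}/\log p$ is the scale at which the nuisance begins to move the boundary. As $\beta\downarrow1/2$, the classical boundary tends to zero, whereas $\mathrm{DB}(\beta,a)\to4a^2$.

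## 7 Discussion

Our assumptions differ from those of Qiu and Guo (2024) in two further respects besides the sparsity. We bound the largest eigenvalue of $\Sigma$, and we take $p$ superpolynomial in $n$. The latter assumption makes the cost of locating a small connected set of nuisance variables equal to $\{1+o(1)\}\log p$. We do not determine the critical boundary for polynomial $p$.

For $a>1-2^{-1/2}$ and $\beta<7/8$, the boundary is given by (3.1) rather than by a formula. The function $G$ comes from an existence argument, and the test depends on $(s,\beta,r,M)$. Its role is to establish the fundamental limit, and we make no claim about its finite-sample performance.

## Appendix: Proofs

Constants $C$ may change from line to line. We drop the subscript $a$ when there is no ambiguity.

### A.1 Proof of Proposition 1

The functions $\ell$ and $\psi$ are even, nondecreasing in $|x|$, and 1-Lipschitz in each of $x$ and $a$. They take values in $[-1/2,0]$ and vanish exactly when $|x|\ge x_a$. Also $\psi(0)=-1/2$.

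The function $\ell$ is strictly increasing on $[a,x_a]$. So is $\psi$, as one sees by translating a maximizer to the right and stopping it at $x_a$. The function $\ell(w)-w^2$ is a minimum of concave functions, and hence is concave. Finally, $\psi(x)+x^2$ is convex, so $y^2+\psi(x)$ is subharmonic.

The constant $-1/2$ and the function $-\operatorname{Re}(z-x_a)^2$ belong to $\mathcal V_a$. The latter remains in $\mathcal V_a$ if $x_a$ is replaced by a larger number. Thus $u_a(a)=-1/2$ and $u_a=0$ on $[x_a,\infty)$. Evenness follows from the symmetry of (3.1).

*Strict monotonicity.* Let $a\le b<b'\le x_a$ and $\vartheta=b/b'$. The function

$$
\psi(x)-\psi(\vartheta x)+(1-\vartheta^2)(x-b')^2
$$

is continuous, positive, and tends to infinity. Choose $\epsilon>0$ below its minimum and below $(1-\vartheta^2)(b'-a)^2$. For $v\in\mathcal V_a$, the function

$$
v(\vartheta z)+\epsilon-(1-\vartheta^2)\operatorname{Re}(z-b')^2
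$$

then belongs to $\mathcal V_a$. Hence $u_a(b')\ge u_a(b)+\epsilon$.

*Continuity.* Let $\mathfrak g_a$ be the Green function of $\mathbb C\setminus[-a,a]$ with pole at infinity. By the maximum principle, every $v\in\mathcal V_a$ satisfies $v\le-1/2+C\mathfrak g_a$ on $\{\mathfrak g_a\le1\}$. Here $C$ is locally bounded in $a$.

Fix $\epsilon>0$. If $(a',b')$ is close enough to $(a,b)$ and $\vartheta=b/b'$, it follows that $\vartheta^{-2}v(\vartheta z)-\epsilon$ belongs to $\mathcal V_{a'}$. Therefore $u_{a'}(b')\ge\vartheta^{-2}u_a(b)-\epsilon$. The required closeness is locally uniform, so the two points may be exchanged. This proves continuity.

*Parts (i) and (iii).* Let $\psi^0$ be defined as $\psi$, with $\ell$ replaced by $\ell^0(w)=\frac12\min(0,w^2-1)$. Then $\psi^0(x)=x^2-1/2$ for $|x|\le1/2$, and $\psi^0(x)=-(1-|x|)_+^2$ otherwise. Since $u_a\le\psi\le\psi^0$ and $\psi^0\{\mathrm{DB}(\beta)^{1/2}\}=\beta-1$, part (i) follows.

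The left derivative of $\ell$ at $x_a$ is at least $2^{-1/2}$. By concavity, $\psi(b)=-(x_a-b)^2$ when $0\le x_a-b\le8^{-1/2}$. This value is attained by $-\operatorname{Re}(z-x_a)^2$, which proves (iii).

*Part (ii).* If $a\le1-2^{-1/2}$, then $\ell=\ell^0$. The lemniscate region $\mathcal L=\{|z^2-a^2|<a^2\}$ lies in $\{|z|<1/2\}$, where the obstacle $y^2+\psi(x)$ equals $|z|^2-1/2$. Define

$$
v^*(z)=\begin{cases}2a\,|\operatorname{Re}\sqrt{z^2-a^2}|-1/2,&z\in\mathcal L,\\y^2+\psi(x),&z\notin\mathcal L.\end{cases}
$$

The identity

$$
|z|^4-4a^2(\operatorname{Re}\sqrt{z^2-a^2})^2=(|z^2-a^2|-a^2)^2
$$

shows that $v^*$ satisfies (3.1) and is continuous. It also shows that the two pieces have the same gradient on $\partial\mathcal L\setminus\{0\}$. Each piece is subharmonic, so $v^*$ is subharmonic away from $0$. A point is removable for continuous subharmonic functions, and therefore $v^*\in\mathcal V_a$.

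The function $v^*$ is harmonic on $\mathcal L\setminus[-a,a]$, and it dominates every $v\in\mathcal V_a$ off this set. The maximum principle gives $u_a=v^*$. Thus $u_a(b)=2a(b^2-a^2)^{1/2}-1/2$ on $[a,\sqrt2a]$, and $u_a=\psi^0$ beyond. Solving $u_a(b)=\beta-1$ gives (1.1). ∎

We will also use a local version of (3.1).

**Lemma 2** For every $\delta\in(0,1)$ there is $R>x_a$ with the following property. Let $v$ be a positive multiple of the log-modulus of a holomorphic function on $\{|z|<R\}$, and suppose it satisfies (3.1) on this disc. Then $v(b)\le u_a(b)+\delta$ for $|b|\le x_a$.

*Proof.* Take a smooth, compactly supported $\theta:\mathbb R\to[0,1]$ with $\theta=1$ on $[-x_a,x_a]$ and $\theta''\le4$. Then $v_0=y^2-\theta(x)/2$ belongs to $\mathcal V_a$, and it exceeds $(1-\delta)y^2-\delta/2$ outside a bounded set.

For large $R$, the function $\max\{v_0,(1-\delta)v-\delta/2\}$ therefore equals $v_0$ near $|z|=R$. Extended by $v_0$, it belongs to $\mathcal V_a$. Since $v(b)\le0$, its value at $b$ is at least $v(b)-\delta$. ∎

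### A.2 Proof of Theorem 2

In each block, write $B=\sum_IP_I$ with $\sum_{I\ni j}\operatorname{tr}P_I\le2(1-\eta)$. Decompose each $P_I$ into spectral components $\xi uu^{\mathrm T}$. Split each $s\lambda^2\xi uu^{\mathrm T}$ into $\lceil s\xi/(2-\eta)\rceil$ equal parts. This gives

$$
s\lambda^2B=\sum_{l=1}^Nc_lc_l^{\mathrm T},\qquad\|c_l\|^2\le(2-\eta)\lambda^2.
$$

Each $j$ lies in the support of at most $2s(1-\eta)/(2-\eta)+K2^K$ of the vectors $c_l$. This is at most $s-K$ for large $n$. In particular, $N\le sp_1=p^{o(1)}$.

Choose $N$ disjoint groups in $\mathcal A_2$, each of size $p'=p^{1-o(1)}$. Let $X_{\mathcal A_1}\sim N(0,\Theta^{-1})$, and start with independent standard normal nuisance variables. Add $c_l^{\mathrm T}X_{\mathcal A_1}$ to one uniformly chosen variable in group $l$. The resulting precision matrix is

$$
\begin{pmatrix}\Theta+\mathsf C\mathsf C^{\mathrm T}&-\mathsf C\\-\mathsf C^{\mathrm T}&I\end{pmatrix},
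$$

where the nonzero columns of $\mathsf C$ are the $c_l$. Since $\|\mathsf C\|^2=O(s\lambda^2)\to0$, this matrix belongs to $\mathcal G$.

Condition on the $n\times p_1$ data matrix $\mathbf X$ of the target variables, and put $\epsilon=\eta/3$. With probability tending to one, $\|\mathbf Xc_l\|^2\le2(1-\epsilon)\log p'$ for all $l$. The likelihood ratio of group $l$ against pure noise is then an average $\bar L$ of $p'$ independent copies of a variable $L$ with $\mathbb EL=1$ and

$$
\mathbb EL^{1+\epsilon}=\exp\{\epsilon(1+\epsilon)\|\mathbf Xc_l\|^2/2\}\le(p')^{\epsilon-\epsilon^3}.
$$

For independent centred variables, $\mathbb E|\sum_i\xi_i|^{1+\epsilon}\le2\sum_i\mathbb E|\xi_i|^{1+\epsilon}$ (von Bahr & Esseen, 1965). Hence $\mathbb E|\bar L-1|^{1+\epsilon}\le4(p')^{-\epsilon^3}$. The groups are conditionally independent, and the sum of their $p^{o(1)}$ total variation distances tends to zero. ∎

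### A.3 Proof of Theorem 1

By continuity, choose $a'<a$ and $b\in(a',b_{a'}(\beta))$ with $a'+b>\sqrt r$. In this proof $\ell$ and $\psi$ refer to $a'$. Choose $\delta\in(0,\beta-1/2)$ with $u_{a'}(b)<\beta-1-3\delta$. Put

$$
V_0=q^{1/2-\delta},\qquad m_0=2q^{1-\beta}=o(V_0).
$$

**Step 1: approximating a strong edge by weak edges.** Let $\mathbb E_0$ denote expectation for independent $Y,Y'\sim N(0,I_n)$. The likelihood ratio for unit variances and correlation $\kappa z$ is

$$
\Lambda_z=(1-\kappa^2z^2)^{-n/2}\exp\Big\{\frac{2\kappa zY^{\mathrm T}Y'-\kappa^2z^2(\|Y\|^2+\|Y'\|^2)}{2(1-\kappa^2z^2)}\Big\}.
$$

It is holomorphic for $|z|<1/\kappa$. For real $z$, $\mathbb E_0(\Lambda_z\mid Y)=1$.

Put $w=Y^{\mathrm T}Y'/(n\kappa)$. Let $\mathcal E$ be the event that $|w|\le x_{a'}+2$ and that $\|Y\|^2/n$ and $\|Y'\|^2/n$ are within $n^{-1/3}$ of one. On $\mathcal E$, uniformly for bounded complex $z$,

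$$
\Lambda_z=\{1+o(1)\}q^{2zw-z^2}.\tag{A.1}
$$

On $\mathcal E$, the conditional density of $w$ given $Y$ is at most $Ct^{1/2}q^{-w^2}$. Bernstein's inequality gives $\mathbb E_0(\Lambda_\mu\mathbb I_{\mathcal E^c})\le q^{-3}$ for real $|\mu|\le x_{a'}$.

Introduce the Hilbert seminorm $\|d\|_*^2=\mathbb E_0\{|d|^2q^{2\ell(w)-w^2}\mathbb I_{\mathcal E}\}$. By (A.1), on bounded sets,

$$
\|\Lambda_{x+iy}\|_*\le Ct^{1/4}q^{y^2+\psi(x)}.\tag{A.2}
$$

We claim that some signed measure $\nu$ on $[-a',a']$, of total variation at most $V_0$, satisfies

$$
\Big\|m_0\Lambda_b-\int\Lambda_\mu\,d\nu(\mu)\Big\|_*\le q^{-\delta}.
$$

Suppose not. Separation of a point from a convex set gives a real linear functional of norm one whose value $\phi(z)$ at $\Lambda_z$ satisfies

$$
m_0\phi(b)\ge q^{-\delta}+V_0\max_{[-a',a']}|\phi|.
$$

Multiply $\phi$ by a factor in $(0,1]$ so that $m_0\phi(b)=q^{-\delta}$. Then $|\phi|\le q^{-1/2}$ on $[-a',a']$. By (A.2), the function $v=t^{-1}\log|\phi/t|$ satisfies (3.1) on any fixed disc for large $n$. But $v(b)=\beta-1-\delta-o(1)$, which contradicts Lemma 2. This proves the claim.

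Add an atom at zero to $\nu$ so that $\nu(\mathbb R)=m_0$. Its total variation is now at most $3V_0$. Put $d=m_0\Lambda_b-\int\Lambda_\mu\,d\nu$. Using (A.2) and $\psi(0)=-1/2$, we obtain

$$
\|d\|_*^2\le Ctq^{-2\delta},\qquad\mathbb E_0(d\mid Y)=0,\qquad\mathbb E_0(|d|\mid Y)\le4V_0.\tag{A.3}
$$

**Step 2: two priors.** Let $V=\lceil100V_0\rceil$. Let $\pi$ be the equal mixture of $\delta_0$, $\delta_{a'}$, $\delta_{-a'}$ and the uniform law on $[-a',a']$. Define probability measures $\pi_0,\pi_1$ by

$$
V\pi_0=\nu_++\{V-\nu_+(\mathbb R)\}\pi,\qquad V\pi_1=\nu_-+m_0\delta_b+\{V-\nu_+(\mathbb R)\}\pi .
$$

Under prior $i$, choose $V=o(p_1)$ disjoint pairs of $\mathcal A_1$ uniformly at random. Give them correlations $\kappa\mu_e$, with the $\mu_e$ independent and distributed as $\pi_i$. All variances are one, and all other correlations are zero.

A matched pair has density $g_i/V$, where $g_i=V\int\Lambda_\mu\,d\pi_i$ and $g_1-g_0=d$. The function $\underline g=\min(g_0,g_1)$ satisfies

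$$
\underline g\ge24V_0\ \text{ everywhere},\qquad\underline g\ge C^{-1}V_0t^{-1/2}q^{w^2-(|w|-a')_+^2}\ \text{ on }\mathcal E .
$$

Let $\mathcal B_1$ be the part of $\mathcal E$ where $2\ell(w)=w^2-1$. Let $\mathcal B_2$ be the part of $\mathcal E\setminus\mathcal B_1$ where $\ell(w)<0$, and let $\mathcal B_3=(\mathcal B_1\cup\mathcal B_2)^c$. Then (A.3) gives

$$
\mathbb E_0(d^2\mathbb I_{\mathcal B_1})=o(q),\qquad\mathbb E_0(d^2\mathbb I_{\mathcal B_2}/\underline g)=o(1),\qquad\mathbb E_0(|d|\mathbb I_{\mathcal B_3})=o(1).\tag{A.4}
$$

Indeed, the three quantities are at most $q\|d\|_*^2$, $Ct^{1/2}q^\delta\|d\|_*^2$ and $Ct^{1/4}\|d\|_*+4V_0q^{-3}$, respectively.

**Step 3: removing the difference on $\mathcal B_1$.** Put $m_\pm(Y)=\mathbb E_0(d_\pm\mathbb I_{\mathcal B_1}\mid Y)\in[0,4V_0]$, and define

$$
A_\pm=d_\pm\mathbb I_{\mathcal B_1}+8V_0+\mathbb E_0m_\pm-m_\pm(Y)-m_\pm(Y').
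$$

These functions are symmetric, with $0\le A_+\le g_1$ and $0\le A_-\le g_0$. Also $\mathbb E_0(A_\pm\mid Y)=8V_0$ and $\mathbb E_0A_\pm^2=o(q)$. Set

$$
\widetilde g_1=g_1-A_++8V_0,\qquad\widetilde g_0=g_0-A_-+8V_0.
$$

We show that replacing $g_1$ by $\widetilde g_1$ changes the law of the data by $o(1)$ in total variation. The argument for $g_0$ is the same.

Regard $g_1/V$ as a mixture with one component $A=A_+/(8V_0)$. Condition on the locations and data of the pairs drawn from the other component. The remaining pairs, at most $V$ in number, form a uniform matching on the remaining variables. We compare their density $A$ with the density $1$.

The second moment of the likelihood ratio is an average over two independent matchings, whose union consists of paths and cycles. A path contributes $1$, because $\mathbb E_0(A\mid Y)=1$. A cycle with $j$ edges from each matching contributes the trace of the $2j$th power of the integral operator $A$. This is at most $\chi^j$, where $\chi=\mathbb E_0A^2=o(q/V^2)$. A shared edge is the case $j=1$.

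Any $j$ specified disjoint pairs belong to the second matching with probability at most $(2V/q)^j$. So exactly $j$ edges of the first matching lie on cycles with probability at most

$$
\binom Vj(2j-1)!!\,(2V/q)^j\le(4V^2/q)^j.
$$

The second moment is therefore at most $\sum_{j\ge0}(4V^2\chi/q)^j=1+o(1)$, as required.

**Step 4: the remaining difference.** For a function $\Xi$ of $(Y,Y')$, let

$$
\Pi\Xi=\Xi-\mathbb E_0(\Xi\mid Y)-\mathbb E_0(\Xi\mid Y')+\mathbb E_0\Xi.
$$

Since $\Pi d=d$, we have $\widetilde g_1-\widetilde g_0=d_2+d_3$, where $d_j=\Pi(d\mathbb I_{\mathcal B_j})$. Moreover $\widetilde g_i\ge\underline g/2$.

By (A.4), $\mathbb E_0|d_3|=o(1)$. The conditional Cauchy–Schwarz inequality, with $\mathbb E_0(\underline g\mid Y)\le V$ and $\underline g\ge24V_0$, gives $\mathbb E_0(d_2^2/\underline g)=o(1)$. Now use

$$
(\sqrt x-\sqrt y)^2\le\min\{|x-y|,\ (x-y)^2/\min(x,y)\},
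$$

taking the first bound where $|d_3|\ge|d_2|$ and the second elsewhere. This yields

$$
\mathbb E_0(\widetilde g_1^{1/2}-\widetilde g_0^{1/2})^2\le2\mathbb E_0|d_3|+8\mathbb E_0(d_2^2/\underline g)=o(1).
$$

The left side is $V$ times the squared Hellinger distance between the modified pair laws. The modified data laws are thus within $o(1)$ of each other, even if the matching is revealed. By Step 3, the data laws under the two original priors are also within $o(1)$.

**Step 5: adding the nuisance.** For each realization of either prior, let $\Theta$ be the inverse covariance matrix of the target variables. Its entry on a matched pair $e$ is $-\kappa\mu_e/(1-\kappa^2\mu_e^2)$.

Give $B$ the block $\begin{pmatrix}|\xi_e|&\xi_e\\\xi_e&|\xi_e|\end{pmatrix}$ on this pair, and set $B$ to zero elsewhere. If $|\mu_e|\le a'$, choose $\xi_e$ so that the entry of $\Theta+s\lambda^2B$ vanishes. If $\mu_e=b$, take $s\lambda^2\xi_e=-a'\kappa$. Since $a'<a$, we have $|\xi_e|\le1-\eta$ for a fixed $\eta>0$ and large $n$.

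Theorem 2 applies uniformly over these realizations. It produces two priors on $\mathcal G$ whose data laws differ by $o(1)$. The first is supported on $\mathcal U_0$. Under the second, a $\mathrm{Bin}(V,m_0/V)$ number of pairs have $|\rho_e|=\{a'+b+o(1)\}\kappa$. It therefore gives probability $1-o(1)$ to $\mathcal U(\beta,r)$, and the theorem follows. ∎

### A.4 Proof of Theorem 3

Condition on fold $0$ and on (4.1). Then $\Delta$ is supported within the support of $\Omega$, and $\|\Delta\|_{\max}\le2C_0\lambda$. Consequently

$$
\|\Delta\|=O(s\lambda)=o(1),\qquad\|Q\|_{\max}=O(s\lambda^2)=o(\lambda).
$$

Nonadjacent variables have covariance $O(\lambda)$. Adjacent variables have covariance exceeding $C_0\lambda$ in modulus, so all degrees are at most $M^2/(C_0\lambda)^2\le n$. There are thus $pn^{O(1)}=p^{1+o(1)}$ candidates $(T,J)$ in the screening step.

**Step 1: the flagged set.** We use Bernstein's inequality in the following form. An average of $m$ independent copies of a Gaussian quadratic form with bounded variance $\sigma^2$ exceeds its mean by $x$ with probability at most $\exp\{-mx^2/(2\sigma^2+Cx)\}$.

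The vectors $(\widehat\Sigma^{(0)}_{TT})^{-1/2}X_T$ and $(\widetilde\Omega_{JJ})^{-1/2}(\widetilde\Omega X)_J$ have joint covariance $I+o(1)$. A linear functional of $Z^{(*)}_{TJ}$ of unit Frobenius norm therefore has variance $1+o(1)$ per observation. For $D^{(1)}_{TJ}$, the corresponding variance is at most $8M^2$.

Take a fixed fine net of each unit sphere and apply a union bound. With probability tending to one, for all candidates,

$$
\|Z^{(*)}_{TJ}-\mathbb EZ^{(*)}_{TJ}\|_F\le(1+\gamma/2)\lambda_*,\qquad\|D^{(1)}_{TJ}-\mathbb ED^{(1)}_{TJ}\|_F\le C_1\lambda/2.\tag{A.5}
$$

Call a candidate *relevant* if some $l\in T$ and $j\in\mathcal A_1$ have $\Delta_{lj}\ne0$ or $|(\Sigma\Delta)_{lj}|>1/n$. There are only $n^{O(1)}$ relevant candidates, and they are determined by $\Omega$ and fold $0$.

For an irrelevant candidate, both means in (A.5) are $o(\lambda)$, so it is not flagged. Over the relevant candidates, all deviations of $Z^{(*)}$, $Z^{(1)}$ and $D^{(1)}$ from their means are $O[\{\log(n)/n\}^{1/2}]=o(\lambda)$, with probability tending to one. Since $Z^{(*)}$ and $Z^{(1)}$ have the same mean, the second inequality in rule (b) then implies the first.

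Let $F^\circ$ be the set obtained by screening only the relevant candidates and omitting the first inequality in (b). We have shown that $F=F^\circ$ with probability tending to one. The set $F^\circ$ has size $n^{O(1)}$ and is independent of fold $2$ and the main fold.

From now on compute $U_i$ and $\widehat Q$ from $F^\circ$, and define $B=(Q_{\mathcal A_1}-\widehat Q)/(s\lambda^2)$. This proves (5.1).

**Step 2: the correction.** The sets $U_i$ have size $n^{O(1)}$. With probability tending to one, $D^{(2)}_{lj}-\Delta_{lj}=o(\lambda')$ uniformly over $l\in U_{k+k^2}$ and $j\in\mathcal A_1$. On these entries, thresholding creates no false nonzero value and leaves an error of at most $2\lambda'=o(\lambda)$.

Fix $J$ with $|J|\le K$. Let $A$ be the $p\times|J|$ matrix formed by the columns of $\Delta$ in $J$. Let $A^U$ denote $A$ with the rows outside $U$ set to zero. Each column has $\ell_1$ norm $O(s\lambda)$, so replacing $\widehat\Sigma^{(0)}$ by $\Sigma$ costs $O(s^2\lambda^3)=o(s\lambda^2)$. Hence

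$$
s\lambda^2B_{JJ}=k^{-2}\sum_i\{A^{\mathrm T}\Sigma A-(A^{U_i})^{\mathrm T}\Sigma A^{U_i}\}+o(s\lambda^2).\tag{A.6}
$$

**Step 3: decomposition into components.** Put $\epsilon=2C_1/\sqrt k$. Implied constants in the rest of this proof may depend on $M,K,\gamma$, but not on $k$.

Let $\mathcal H$ be the set of rows of $A$ with norm greater than $\epsilon\lambda$. As $A$ has at most $Ks$ nonzero rows,

$$
\|A-A^{\mathcal H}\|_F^2\le K\epsilon^2s\lambda^2.\tag{A.7}
$$

Let $T$ range over the connected components of $\mathcal H$. The covariances between different components contribute $O(s^2\lambda^3)$ in total. Thus, for every set $U$,

$$
(A^U)^{\mathrm T}\Sigma A^U=\sum_T(A^{T\cap U})^{\mathrm T}\Sigma A^{T\cap U}+O(\epsilon s\lambda^2).
$$

Suppose $|T|\ge k$. Every vertex of $T$ lies in a connected subset of $T$ of size $k$, on which $A$ has Frobenius norm at least $2C_1\lambda$. That subset either meets $\mathcal A_1$ or is flagged by (a). Hence $T\subset U_k$. A smaller component that meets $F^\circ$ also lies in $U_k$. All these components cancel in (A.6).

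Let $\mathcal T$ be the set of remaining components. Each is split by $U_i$ for at most $k$ of the $k^2$ values of $i$. Writing $L_T=\Sigma_{TT}^{1/2}\Delta_{TJ}$, we obtain

$$
s\lambda^2B_{JJ}=\sum_{T\in\mathcal T}\theta_TL_T^{\mathrm T}L_T+O\{(\epsilon+k^{-1})s\lambda^2\},\qquad0\le\theta_T\le1.\tag{A.8}
$$

**Step 4: the size of an unflagged component.** Let $L_T'=\Sigma_{TT}^{-1/2}(\Sigma\Delta)_{TJ}$. For $T\in\mathcal T$, the candidate $(T,J)$ is relevant and unflagged. Step 1 therefore gives

$$
\|L_T'\Omega_{JJ}^{-1/2}\|_F\le(1+3\gamma)\lambda_*.
$$

The difference $(\Sigma\Delta)_{TJ}-\Sigma_{TT}\Delta_{TJ}$ has two sources. One is $\Sigma(A-A^{\mathcal H})$, which is controlled by (A.7). The other is the remaining components, which contribute $O(s\lambda^2)=o(\lambda)$ to each entry. It follows that

$$
\sum_{T\in\mathcal T}\|L_T'-L_T\|_F^2=O(\epsilon^2s\lambda^2).
$$

Multiply each $L_T$ by the largest scalar in $[0,1]$ for which $\|L_T\Omega_{JJ}^{-1/2}\|_F\le(1+3\gamma)\lambda_*$. This changes $L_T$ by $O(\|L_T'-L_T\|_F)$. By the Cauchy–Schwarz inequality, (A.8) remains true.

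Column $j$ of $L_T$ is nonzero for at most $s$ components, because column $j$ of $\Delta$ has at most $s$ nonzero entries. Group the components according to their sets of nonzero columns. The sum in (A.8), divided by $s\lambda^2$, then belongs to

$$
(1+3\gamma)^2(1-3\gamma)^{-1}\,\mathcal K(\Omega_{JJ}).
$$

Every matrix in $\mathcal K(\Omega_{JJ})$ has entries bounded by $2M$. Choosing first $\gamma$ small and then $k$ large completes the proof. ∎

### A.5 Proof of Lemma 1

We use Hörmander (1990, Theorem 4.4.2) in one complex variable. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\xi|^2e^{-\varphi}<\infty$, then $\bar\partial u=\xi$ has a solution with

$$
\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\xi|^2e^{-\varphi}.
$$

Fix a real $\mu$ with $b\le|\mu|\le a+3$, and choose $v\in\mathcal V_a$ with $v(\mu)>\beta-1+2c$. Let $\chi$ be a smooth cutoff, equal to one near $\mu$, on whose support $v$ oscillates by at most $\epsilon/4$. For an integer $m$, apply the theorem with $\xi=\bar\partial\chi$ and $\varphi=mv+2\log|z-\mu|$.

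The solution $u$ is holomorphic near $\mu$, and integrability forces $u(\mu)=0$. Thus $F_\mu=e^{mv(\mu)/2}(\chi-u)$ is entire, with

$$
|F_\mu(\mu)|^2=e^{mv(\mu)},\qquad\int|F_\mu|^2e^{-mv}(1+|z|^2)^{-3}\le Ce^{m\epsilon/4},
$$

where $C$ does not depend on $m$. The mean value inequality on a disc of radius $\varrho$ gives

$$
m^{-1}\log|F_\mu(z)|^2\le\max_{|z'-z|\le\varrho}v(z')+\epsilon/4+m^{-1}\log\{C_\varrho(1+|z|^2)^3\}.
$$

Take $\varrho$ small and then $m=m_\mu$ large. The left side now satisfies (i) and (ii) with $\epsilon/2$ in place of $\epsilon$, and it exceeds $\beta-1+2c$ near $\mu$.

Finitely many such neighbourhoods cover $\{b\le|x|\le a+3\}$. Let $\tau$ be a large common multiple of the corresponding integers $m_\mu$, and put

$$
G(z)=z^2\sum_\mu\{F_\mu(z)\overline{F_\mu(\bar z)}\}^{\tau/m_\mu}.
$$

For large $\tau$, the factor $z^2$ and the number of terms are absorbed by the remaining slack in (i)–(iii). ∎

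### A.6 Proofs of Theorems 4 and 5

We take $\epsilon$ small in terms of $a$ and $c$, as required below. Given $G$, choose $\eta_0<\min(\epsilon,\sqrt r-a-b)$ such that

$$
g\le-2\ \text{ on }[-\eta_0,\eta_0],\qquad g\le-1/2+2\epsilon\ \text{ on }[-a-\eta_0,a+\eta_0].\tag{A.9}
$$

Apply Theorem 3 with $K>2+16a^2/\eta_0^2$, and with $\eta$ small in terms of $\eta_0,a,M$.

Replace $\widehat\Omega$ by the right side of (5.1). Condition on auxiliary folds for which (4.1) and the conclusion about $B$ hold. Let $\mu_e$ be the conditional mean of $x_e$. Then

$$
x_e=\mu_e-(S_e-\Gamma_e)/\kappa_*,
$$

where $S$ is the second-moment matrix of $n_*$ independent $N(0,\Gamma)$ vectors with coordinates $\widetilde\omega_{jj}^{-1/2}(\widetilde\Omega X)_j$, $j\in\mathcal A_1$.

Each $x_e$ has variance $O(1/t)$. If some $|\mu_e|>a+3$, the first rule in (4.3) therefore rejects with probability tending to one. We may assume from now on that $H_0$ holds or that $\max_e|\mu_e|\le a+3$.

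**Step 1: the means.** Since $B$ has bounded entries, $\max_e|\rho_e|\le C(a,M)\kappa$. Hence $\|\Gamma-I\|_{\max}=O(\lambda)$, and each $\Omega_{JJ}$ with $|J|\le K$ is within $o(1)$ of its diagonal.

Put $B'_{jj'}=B_{jj'}/(\omega_{jj}\omega_{j'j'})^{1/2}$. Theorem 3 and (3.2) show that any $K-1$ off-diagonal entries in a row of $B'$ have Euclidean norm at most $1+M\eta+o(1)$. Also

$$
\mu_e=(\kappa/\kappa_*)(\rho_e/\kappa-aB'_e)+o(1).
$$

By the choice of $K$ and $\eta$, for large $n$,

$$
\max_e|\mu_e-\rho_e/\kappa|\le a+\eta_0,\qquad\#\{e:|\mu_e-\rho_e/\kappa|>\eta_0\}\le K\sqrt q.\tag{A.10}
$$

In particular, $\max_e|\mu_e|\le a+3$ also holds under $H_0$.

**Step 2: a bound on $h$.** We have $|f|=q^{\theta g}$ with $1-3\epsilon\le\theta\le1-2\epsilon$ for large $n$. Lemma 1(i) gives

$$
|f(x+iy)|\le q^{(1-\epsilon)y^2+\psi(x)+3\epsilon(1+x^2)}.\tag{A.11}
$$

Shifting the contour in the definition of $h$ gives, for every real $x$,

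$$
h(w)=(t/\pi)^{1/2}\int f(x+iy)e^{t(x+iy-w)^2}dy.
$$

Since $\ell(w)-w^2$ is concave and $\ell$ is 1-Lipschitz, there is $x$ with $|x-w|\le1/2$ and $\psi(x)+(x-w)^2=\ell(w)$. This choice yields

$$
|h(w)|\le\epsilon^{-1/2}q^{\ell(w)+6\epsilon(1+w^2)}.\tag{A.12}
$$

Let $h_0(x)=h(x)\mathbb I(|x|\le a+5)$. Using $h_0$ in (4.3) does not change the test, and $h_0^2\le q^{C\epsilon}H$. Constants $C$ multiplying $\epsilon$ in an exponent depend only on $a$.

**Step 3: moments.** Let $\bar H(\mu)=\mathbb EH(\mu+\zeta/\sqrt{2t})$. We claim that, uniformly over $e\ne e'$,

$$
\begin{aligned}
\mathbb Eh_0(x_e)h_0(x_{e'})&=\{1+o(1)\}f(\mu_e)f(\mu_{e'})+O(q^{-3}),\\
\mathbb EH(x_e)H(x_{e'})&=\{1+o(1)\}\bar H(\mu_e)\bar H(\mu_{e'}),
\end{aligned}\tag{A.13}
$$

and that the same formulas hold with a single factor.

If $e$ and $e'$ share a vertex, condition on its data column. Otherwise, condition on one column from each pair. The two scores are then linear in the remaining Gaussian columns, so they are jointly normal.

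Outside an event of probability $O(e^{-C^{-1}\log^2n})$, the conditioned entries of $S-\Gamma$ are at most $n^{-1/2}\log n$ in modulus. The regression coefficients on the conditioned columns are $O(\lambda)$, so the conditional means differ from $\mu_e,\mu_{e'}$ by $O(\lambda\log n)$. Condition 3 gives $\lambda\le n^{-1/5}$ for large $n$. The conditional law is therefore

$$
N\{(\mu_e,\mu_{e'})^{\mathrm T}+\delta,\ (I+E)/(2t)\},\qquad\|\delta\|+\|E\|\le n^{-1/6}.
$$

The exceptional event is negligible, because $h_0$ and $H$ are bounded by powers of $q$.

The formula for $H$ follows by coupling this law with the law for $\delta=0$ and $E=0$. Here we use that $q^{-1}\le H\le1$ and that $\log H$ is $2t$-Lipschitz.

By (A.12), replacing $h_0$ by $h$ under the conditional law costs $O(q^{-3})$ when $\epsilon$ is small. Insert the definition of $h$, and diagonalize $E$ by a real rotation. For an eigenvalue $\varrho$ and independent standard normal $\zeta,\zeta',\zeta''$, the variable $(1+\varrho)^{1/2}\zeta+i\zeta'$ has the law of a circular complex normal variable plus an independent $\varrho^{1/2}\zeta''$. The square root is imaginary if $\varrho<0$.

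The mean value property removes the circular parts, with integrability ensured by (A.11). The conditional expectation of $h(x_e)h(x_{e'})$ is thus

$$
\mathbb Ef(\mu_e+\xi_1)f(\mu_{e'}+\xi_2),\qquad\xi=\delta+(2t)^{-1/2}E^{1/2}\boldsymbol\zeta,\quad\boldsymbol\zeta\sim N(0,I_2).
$$

By (A.11), the event $\|\xi\|>n^{-1/15}$ contributes less than any fixed negative power of $q$. On its complement there are two cases.

- If $G(\mu_e)\ge n^{-1/30}$, then $f(\mu_e+\xi_1)=\{1+o(1)\}f(\mu_e)$, because $f$ is a power of $G$ of order $t=O(\log n)$.
- Otherwise, $f(\mu_e+\xi_1)$ and $f(\mu_e)$ are both smaller than any fixed negative power of $q$.

The same holds for $e'$. This proves (A.13), and the single-factor formulas follow in the same way.

Write $\Phi=\sum_ef(\mu_e)$ and $\Psi=\sum_e\bar H(\mu_e)$. Since $f\ge0$ on $\mathbb R$ and $H\le1$, we obtain

$$
\begin{aligned}
\mathbb E\sum_eh_0(x_e)&=\{1+o(1)\}\Phi+o(1),&\operatorname{Var}\sum_eh_0(x_e)&\le2q^{C\epsilon}\Psi+o(\Phi^2+1),\\
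\mathbb E\sum_eH(x_e)&=\{1+o(1)\}\Psi,&\operatorname{Var}\sum_eH(x_e)&\le2\Psi+o(\Psi^2).
\end{aligned}\tag{A.14}
$$

**Step 4: size.** Under $H_0$, (A.9) and (A.10) give

$$
\Phi\le q^{1-2\theta}+Kq^{1/2+\theta(-1/2+2\epsilon)}\le q^{4\epsilon}.
$$

The definition of $\ell$ gives $\bar H(0)\le Ct^{1/2}q^{-1}$, and $\bar H(\mu)\le Ct^{1/2}q^{-1/2}$ for $|\mu|\le a$. Moving $\mu$ by $\eta_0$ changes $\bar H$ by a factor of at most $q^{2\eta_0}$. Hence $\Psi\le q^{3\epsilon}$ for large $n$.

Choose $\epsilon$ so that $(C+8)\epsilon<c/2$, with $C$ as in (A.14). By Markov's inequality, applied to $\sum_eH(x_e)$ and to $\{\sum_eh_0(x_e)\}^2$, the second and third rules in (4.3) reject with probability $o(1)$. Bernstein's inequality gives $\mathbb P(|x_e-\mu_e|>3/2)\le2q^{-2}$. So the first rule also rejects with probability $o(1)$. This proves Theorem 4.

**Step 5: power.** Let $\Omega\in\mathcal U(\beta,r)$. By (A.10), at least $\lfloor q^{1-\beta}\rfloor$ pairs have $b\le|\mu_e|\le a+3$. Lemma 1(iii) and $f\ge0$ give $\Phi\ge q^c/2$.

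If $\Psi\ge2q^{c/2}$, then (A.14) and Chebyshev's inequality show that the second rule rejects with probability tending to one. Otherwise,

$$
\operatorname{Var}\sum_eh_0(x_e)\le4q^{C\epsilon+c/2}+o(\Phi^2)=o(\Phi^2),
$$

and the third rule rejects with probability tending to one. All bounds are uniform over the class, which proves Theorem 5. ∎
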